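# The size of adaptive BDDC coarse spaces for mortar discretizations with independent random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of primal unknowns selected by an adaptive balancing domain decomposition by constraints (BDDC) algorithm is estimated for mortar discretizations of two-dimensional elliptic problems. The subdomains are squares with uniform, possibly non-matching grids of at most $n\times n$ cells. The coefficient $\rho$ takes independent, identically distributed positive values on the cells, with an arbitrary law. For deluxe scaling and any tolerance $\Theta$ above a constant depending only on the polynomial degree, the expected number of primal unknowns per interface is proved to be at most
$$C\big(1+\min\{\log n,\log\alpha\}+\Theta^{-1/2}\log n\big),\qquad \alpha=\mathbb E[\rho]\,\mathbb E[\rho^{-1}]\in[1,\infty],$$
where $C$ depends only on the degree. Examples on matching grids show that this is the order of the worst case over all laws of contrast at most $\alpha$, provided $\alpha\ge\Theta^2$. They also show that multiplicity scaling can select a fixed fraction of all interface unknowns.

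## 1. Introduction

Mortar methods [1, 2] couple independently meshed subdomains through Lagrange multipliers. BDDC algorithms [3] precondition interface systems by local solves and a small set of globally coupled, or primal, unknowns. When the primal unknowns are fixed in advance, contrast-independent convergence estimates need some structure in the coefficient, such as quasi-monotonicity [4].

Adaptive algorithms remove this restriction. They solve an eigenvalue problem on each interface and make primal every eigenvector whose eigenvalue exceeds a tolerance $\Theta$ [5–8]. Peng, Shu and Wang [9] constructed such an algorithm for high-order mortar discretizations and proved that its condition number is at most $C\Theta$. An estimate of this kind says nothing about the cost, since it does not exclude that almost every unknown becomes primal. The experiments in [9, Table 4] show that both extremes occur. For a random coefficient of contrast $10^6$, multiplicity scaling selects 15, 31 and 54 unknowns per interface on three successive grids, while deluxe scaling selects fewer than two.

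Little is known a priori about this number. Galvis and Efendiev [10] relate the number of extreme local eigenvalues to the number of highly conducting inclusions and channels. The eigenvalue decay of Babuška and Lipton [11] has constants that depend on the contrast. Bebendorf [12] removes this dependence in a flux norm, which is not the energy norm needed by BDDC. Local spectra of several adaptive methods are compared numerically in [13]. No general energy estimate can be expected, because deterministic channels can force order $n$ primal unknowns on an interface of $n$ cells (Remark 6.1).

In this paper we determine the order of the number $N_F$ of primal unknowns on an interface $F$ for square subdomains with uniform grids and a coefficient that is i.i.d. on the grid squares. For deluxe scaling and $\Theta$ above a constant depending only on the polynomial degree, we prove
$$\mathbb E N_F\le C\Big(1+\min\{\log n,\log\alpha\}+\frac{\log n}{\sqrt\Theta}\Big),\qquad \alpha=\mathbb E[\rho]\,\mathbb E[\rho^{-1}].\tag{1.1}$$
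The number $\alpha$ is at most the contrast $\sup\rho/\inf\rho$, and it may be infinite. Thus a bounded condition number costs $O(\log n)$ primal unknowns per interface on average, for every law. The classical bound $C(1+\log n)^2$ costs $O(1+\log\alpha)$, on every grid. On matching grids, (1.1) is sharp in all three parameters when $\alpha\ge\Theta^2$, and multiplicity scaling can need order $n$ unknowns.

The proof adapts several known ideas.

- A Russo–Seymour–Welsh (RSW) estimate for weighted extremal length is obtained by the cascade argument that Köhler-Schindler and Tassion [14] introduced for percolation. RSW estimates for resistances driven by the Gaussian free field appear in [15, 16].
- The term $\log\alpha$ comes from following the product of two dual subadditive energies across scales. This is the strategy of Armstrong and Kuusi [17], and Armstrong, Kuusi and Loher [18] proved homogenization at a scale polynomial in the contrast. We need only a weak planar statement of this type, and we prove it directly.
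- Eigenvalues are counted by a trace argument in the spirit of Li [19]. We apply it to all scales at once, with fewer than one constraint per scale on the large scales. This produces the factor $\Theta^{-1/2}$.

Throughout, $c$ and $C$ are positive constants that depend at most on the polynomial degree.

Section 2 describes the eigenvalue problems and reduces the count to an extension problem. Section 3 contains the crossing estimates, and Section 4 solves the extension problem. The bound (1.1) is proved in Section 5, and the lower bounds in Section 6. Conclusions are drawn in Section 7.

## 2. Model problem and generalized eigenvalue problems

Consider $-\nabla\cdot(\rho\nabla u)+\varepsilon u=f$ in a rectangle $\Omega$, with $u=0$ on $\partial\Omega$ and a constant $\varepsilon>0$. Partition $\Omega$ conformingly into squares $\Omega_i$ of side $H$. Each $\Omega_i$ is divided into $n_i\times n_i$ closed square *cells* of side $h_i=H/n_i$, and each cell is cut into two triangles. Let $X_i$ be the continuous $\mathcal P_s$ space on $\Omega_i$ with zero values on $\partial\Omega$, and put
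$$\|v\|_i^2=\int_{\Omega_i}(\rho|\nabla v|^2+\varepsilon v^2)\,dx .$$

**Assumption 2.1.** On each cell $Q$ the coefficient is a constant $\rho_Q\in(0,\infty)$. Within each $\Omega_i$ these constants are i.i.d. We write $\alpha_i=\mathbb E[\rho_Q]\,\mathbb E[\rho_Q^{-1}]\in[1,\infty]$.

Different subdomains may have different laws and need not be independent.

Let $F$ be the interface of $\Omega_i$ and $\Omega_j$. A multiplier $\lambda$ on $F$ acts by $\lambda(v)=\int_F\lambda v$. Define the quadratic forms
$$S_i(\lambda)=\sup_{v\in X_i}\frac{\lambda(v)^2}{\|v\|_i^2},\qquad \bar S_i(\lambda)=\min_\mu\sup_{v\in X_i}\frac{(\lambda(v)+\mu(v))^2}{\|v\|_i^2},\tag{2.1}$$
where $\mu$ ranges over sums of multipliers on the other interfaces of $\Omega_i$. Up to a common sign, these are the interface matrices of [9, Section 3]. As in [9], we assume that they are positive definite. The upper bound needs no other property of the multiplier spaces.

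The parallel sum $A:B=A(A+B)^{-1}B$ satisfies [20]
$$(A:B)(\lambda)=\min_{\lambda'+\lambda''=\lambda}\big(A(\lambda')+B(\lambda'')\big),\tag{2.2}$$
and the minimizers are linear in $\lambda$. The eigenvalue problem of [9] is
$$(D_i^TS_jD_i+D_j^TS_iD_j)\,x=\vartheta\,(\bar S_i:\bar S_j)\,x .\tag{2.3}$$
For *multiplicity scaling*, $D_i=D_j=\frac12I$, the matrix on the left is $\frac14(S_i+S_j)$. For *deluxe scaling*, $D_i=(S_i+S_j)^{-1}S_i$ and symmetrically for $D_j$, it is $(S_i:S_j)(D_i+D_j)=S_i:S_j$.

Let $N_F$ be the number of eigenvalues $\vartheta>\Theta$ for deluxe scaling. When the corresponding eigenvectors are primal, the condition number is at most $32\Theta$ by [9, Lemma 5.1 and Theorem 5.1].

Let $G$ be the union of the three closed sides of $\Omega_i$ other than $F$. Let $d_i(\Theta)$ be the least codimension of a subspace $X'\subset X_i$ such that for each $v\in X'$ there is $w\in X_i$ with
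$$w=v\ \text{on }F,\qquad w=0\ \text{on }G,\qquad \|w\|_i^2\le\Theta\|v\|_i^2 .\tag{2.4}$$

**Lemma 2.1.** $N_F\le d_i(\Theta)+d_j(\Theta)$.

*Proof.* Let $v_\lambda\in X_i$ be the Riesz representative of $\lambda$. Suppose that $v_\lambda\in X'$, and take $w$ from (2.4). For every $\mu$,
$$S_i(\lambda)=\|v_\lambda\|_i^2=\lambda(v_\lambda)=\lambda(w)+\mu(w).$$
Hence $S_i(\lambda)\le\bar S_i(\lambda)^{1/2}\|w\|_i$, and so $S_i(\lambda)\le\Theta\bar S_i(\lambda)$. This holds on a subspace of codimension at most $d_i(\Theta)$, and similarly for $j$.

Require the two minimizers in (2.2) for $\bar S_i:\bar S_j$ to lie in these subspaces. Then $(S_i:S_j)(\lambda)\le\Theta(\bar S_i:\bar S_j)(\lambda)$, and the min–max principle gives the claim. $\square$

Property (2.4) is stable under a change to an equivalent norm, so we may use a norm with a maximum principle. Each cell has $\nu=(s+1)^2$ Lagrange nodes. Summing over these nodes, put
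$$b(u,v)=\sum_Q\Big(\rho_Q\sum_{\{x,y\}\subset Q}(u(x)-u(y))(v(x)-v(y))+\varepsilon h_i^2\sum_{x\in Q}u(x)v(x)\Big).$$
Comparison on a reference cell gives
$$\Lambda_1\|v\|_b^2\le\|v\|_i^2\le\Lambda_2\|v\|_b^2,\tag{2.5}$$
with $\Lambda_1,\Lambda_2$ depending only on $s$. We write $\Lambda=\Lambda_2/\Lambda_1$.

## 3. Some auxiliary moduli and crossing estimates

In this section the cells are the unit squares of the plane, and $(\rho_Q)$ is i.i.d. with an arbitrary law on $(0,\infty)$.

We use two *types* of paths of distinct cells. In a *corner path*, consecutive cells share at least a corner, and the weight is $\sigma=\rho$. In a *side path*, they share a side, and the weight is $\sigma=1/\rho$. Two standard planar facts are used [21].

- If the polygonal lines through the centres of two paths of one type meet, then the union of the paths is connected for that type.
- A set of cells in a rectangle meets all left–right crossings of one type if and only if it contains a top–bottom crossing of the other type.

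A function $g\ge0$ on the cells is *admissible* for a family $\Gamma$ of paths if $g(\gamma):=\sum_{Q\in\gamma}g_Q\ge1$ for all $\gamma\in\Gamma$. Its *energy* is $\sum\sigma_Qg_Q^2$, and $\operatorname{Mod}(\Gamma)$ is the least energy of an admissible function.

Given $g\ge0$ on a rectangle, let $d(Q)$ be the least $g$-length of a path from the left side to $Q$, both ends included. If every left–right crossing has length at least $\xi>0$, then
$$C_\xi=\{Q:\ d(Q)-g_Q<\xi\le d(Q)\}\quad\text{meets every left–right crossing.}\tag{3.1}$$
Indeed, the first cell of the crossing with $d(Q)\ge\xi$ lies in $C_\xi$.

The following duality is classical (compare [22]).

**Lemma 3.1.** Let $\Gamma$ be the left–right crossings of a rectangle of one type, and $\Gamma^*$ the top–bottom crossings of the other type. Then $\operatorname{Mod}(\Gamma)\operatorname{Mod}(\Gamma^*)=1$.

*Proof.* Let $g$ and $g^*$ be the minimizers. By (3.1), $C_\xi$ contains a member of $\Gamma^*$ for $0<\xi<1$. Hence $1\le\int_0^1g^*(C_\xi)\,d\xi\le\sum g_Qg^*_Q$, and the Cauchy–Schwarz inequality gives "$\ge$".

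The indicator of any $\gamma^*\in\Gamma^*$ is admissible for $\Gamma$. By convexity and the minimality of $g$, it follows that $\sum_{Q\in\gamma^*}\sigma_Qg_Q\ge\operatorname{Mod}(\Gamma)$. So $\sigma g/\operatorname{Mod}(\Gamma)$ is admissible for $\Gamma^*$, and its energy for the weight $1/\sigma$ is $1/\operatorname{Mod}(\Gamma)$. $\square$

A *standard rectangle* has width $\ell$ and length between $2\ell$ and $20\ell$. Its *long* crossings join the two short sides, and its *short* crossings join the other two. Let $\mathsf M(R)$ and $\mathsf M^*(R)$ be the moduli of the long corner crossings and the long side crossings of $R$.

We will use Harris' inequality: increasing functions of independent real variables are positively correlated.

**Lemma 3.2.** There is an absolute constant $c_0\in(0,1)$ with the following property. For every law and every integer $\ell\ge1$ there is $t_\ell>0$ such that all standard rectangles $R$ of width $\ell$ satisfy
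$$\mathbb P\big(\mathsf M(R)>c_0t_\ell\big)\ge c_0,\qquad \mathbb P\big(\mathsf M^*(R)>c_0/t_\ell\big)\ge c_0 .$$

*Proof.* Fix $t>0$, and use the weights $\rho/t$ and $t/\rho$ in this proof. Put $m(\Gamma)=\mathbb E\min\{1,\operatorname{Mod}(\Gamma)\}$. This quantity is invariant under the symmetries of the lattice and has three further properties.

(a) If each member of $\Gamma$ contains a member of one of $\Gamma_1,\dots,\Gamma_q$, then $m(\Gamma)\le\sum m(\Gamma_i)$. To see this, take the maximum of admissible functions.

(b) If $\gamma_1\cup\dots\cup\gamma_q$ contains a member of $\Gamma$ whenever $\gamma_i\in\Gamma_i$, then $m(\Gamma)\ge q^{-2}\prod m(\Gamma_i)$. Indeed, if $g$ is admissible for $\Gamma$, then $qg$ is admissible for some $\Gamma_i$. Hence $\min\{1,\operatorname{Mod}\Gamma\}\ge q^{-2}\prod\min\{1,\operatorname{Mod}\Gamma_i\}$, and Harris' inequality applies.

(c) For the families in Lemma 3.1, $m(\Gamma)+m(\Gamma^*)\ge1$.

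Identify cells with points of $\mathbb Z^2$, and let $\Pi(x,y)=[-x,x]\times[-y,y]$. For $\ell\in8\mathbb N$, let $\varphi(\ell)$ be the value of $m$ for the left–right crossings of $\Pi(9\ell/8,\ell)$ of a given type. Let $\varphi^*(\ell)$ be the value for the other type.

*Step 1: gluing.* Translate $\Pi(9\ell/8,\ell)$ repeatedly by $(\ell/4,0)$, and join consecutive crossings by vertical crossings of the common squares. By (a) and (b), for each fixed $p$,
$$m\big(\text{left–right crossings of }\Pi(p\ell,\ell)\big)\ge c_p\,\varphi(\ell)^{C_p}.\tag{3.2}$$

*Step 2: reflection.* Let $R_\ell=\Pi(5\ell/4,\ell)$ and $I_\ell=[-\ell/8,\ell/8]\times\{\ell\}$. Let $\mathcal T_\ell$ consist of the paths in $R_\ell$ from $I_\ell$ to the left or the right side.

Translate those ending on the right by $(-\ell/8,0)$, and take a second family by reflection in the vertical axis. Choose one path from each family. Either one of them already contains a crossing of $\Pi(9\ell/8,\ell)$, or both lie in this rectangle with interlaced endpoints, so that they meet. By (a) and (b),
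$$m(\mathcal T_\ell)\le4\sqrt{\varphi(\ell)}.\tag{3.3}$$

*Step 3: cascade.* Let $\eta=10^{-14}$ and $r\ge8$. For one of the types, $\mathbb P(\sigma_Q\ge1)\ge\frac12$. A straight row of 19 cells then shows that $\max\{\varphi(8),\varphi^*(8)\}\ge2^{-19}/19>\eta$.

Let $\ell_0$ be the largest multiple of 8 not exceeding $r$ with $\max\{\varphi(\ell_0),\varphi^*(\ell_0)\}\ge\eta$. Work with a type for which $\varphi(\ell_0)\ge\eta$. Put $K=\Pi(\ell_0,\ell_0)$, and for $\ell=4^j\ell_0$ define two families of paths in $R_\ell$:

- $\mathcal W_\ell$: paths from $K$ to the right side;
- $\mathcal E_\ell$: paths from $I_\ell$ to the left, right or bottom side that avoid $K$.

A member of $\mathcal W_\ell$, a mirror image of another member, and $K$ together join the left and right sides. A member of $\mathcal E_\ell$ that ends at the bottom must therefore meet one of these two paths. By (b),
$$m(\mathcal T_\ell)\ge\tfrac19\,m(\mathcal E_\ell)\,m(\mathcal W_\ell)^2.\tag{3.4}$$

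Let $\mathcal V_\ell$ consist of the paths in $[-7\ell,7\ell]\times[-5\ell,\ell]$ from $I_\ell$ to the bottom. The top side of $\Pi(27\ell/8,3\ell)$ is covered by 27 translates of $I_\ell$. So (a) and (c) give $m(\mathcal V_\ell)\ge(1-\varphi^*(3\ell))/27$.

Let $\gamma\in\mathcal V_\ell$. If $\gamma$ reaches $|x_1|=15\ell/4$, it contains a member of $\mathcal T_{3\ell}+(0,-2\ell)$. If it does not, but meets $K$, it contains a member of $\mathcal W_{4\ell}$ rotated by a quarter turn. Otherwise it contains a member of $\mathcal E_\ell$. Hence
$$\frac{1-\varphi^*(3\ell)}{27}\le m(\mathcal T_{3\ell})+m(\mathcal W_{4\ell})+m(\mathcal E_\ell).\tag{3.5}$$

The family $\mathcal E_{\ell_0}$ is empty. Suppose that $m(\mathcal E_\ell)\le1/100$ and $4\ell\le r$. By the choice of $\ell_0$, both $\varphi$ and $\varphi^*$ are below $\eta$ at $3\ell$ and $4\ell$. Then (3.3) and (3.5) give $m(\mathcal W_{4\ell})\ge1/50$. Next, (3.3) and (3.4) give $m(\mathcal E_{4\ell})\le9\cdot50^2\cdot4\sqrt\eta\le1/100$. By induction, $m(\mathcal W_\ell)\ge1/50$ for all $\ell=4^j\ell_0\le r$ with $j\ge1$.

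*Step 4: closing.* Take $\ell=4^j\ell_0\in(r/4,r]$. We claim that $\varphi(\ell)\ge c$. For $j=0$ this is the choice of $\ell_0$.

For $j\ge1$, take left–right crossings of $[-3\ell_0,3\ell_0]\times[\ell_0,3\ell_0]$ and the corresponding crossings of its three rotations. Their union is connected and surrounds $K$. It therefore joins any member of $\mathcal W_\ell$ to any member of the mirror family. The claim follows from (3.2) and (b).

*Step 5: choice of $t$.* Let $R$ have width $\ell'$ and length $20\ell'$. If $\ell'\ge17$, apply Step 4 with $r=\lfloor(\ell'-1)/2\rfloor$, and then (3.2). If $\ell'\le16$, use a straight row. In both cases, for every $t>0$,
$$\max\big\{\mathbb E\min\{1,\mathsf M(R)/t\},\ \mathbb E\min\{1,t\,\mathsf M^*(R)\}\big\}\ge c,$$
where $\mathsf M$ and $\mathsf M^*$ refer to the original weights.

As $t$ increases, the first expectation moves continuously from 1 to 0 and the second from 0 to 1. At a point $t_{\ell'}$ where they agree, both are at least $c$. The lemma follows with $c_0=c/2$, since shortening $R$ increases both moduli. $\square$

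The next lemma turns these positive probabilities into a statement about every realization, at the price of a few exceptional cells.

**Lemma 3.3.** For each standard rectangle $R$ of width $\ell$ there is a random integer $k_R\ge1$, with $\mathbb Ek_R\le2/c_0$, that has the following property. Fix a type, and put $\theta=c_0t_\ell$ for corner paths and $\theta=c_0/t_\ell$ for side paths. If an integer $k\ge k_R$, a number $\delta>0$ and a function $\tau\ge0$ satisfy $\sum_{Q\subset R}\sigma_Q\tau_Q^2\le k\theta\delta^2$, then some long crossing $\gamma$ of that type satisfies
$$\sum_{Q\in\gamma}\min\{\tau_Q,\delta\}\le4k\delta .$$

*Proof.* Let $k'$ be the largest number of functions on $R$ with disjoint supports that are admissible for the long crossings and have energy at most $\theta$. The weights on each such support force the event $A=\{\operatorname{Mod}\le\theta\}$.

The van den Berg–Kesten inequality, in the form [23, Theorem 6], says that under a product measure on $\mathbb R^d$ a Borel event $A$ is forced by each of $j$ disjoint sets of coordinates with probability at most $\mathbb P(A)^j$. Thus $\mathbb P(k'\ge j)\le(1-c_0)^j$. Let $k_R$ be the larger of the two values of $1+k'$ for the two types.

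Put $g=\min\{\tau,\delta\}$, and suppose that all long crossings have $g$-length greater than $4k\delta$. Define $C_\xi$ as in (3.1), in the long direction. For $0\le j<2k$, let
$$g^{(j)}_Q=\delta^{-1}\big|\{\xi\in(2j\delta,(2j+1)\delta):\ Q\in C_\xi\}\big| .$$
These functions are admissible by (3.1). Their supports are disjoint because $g\le\delta$. Their energies add up to at most $\delta^{-2}\sum\sigma_Qg_Q^2\le k\theta$. So at least $k$ of them have energy at most $\theta$, which contradicts $k>k'$. $\square$

Above a scale polynomial in $\alpha$, no exceptional cells are needed, and one level serves for all scales.

**Lemma 3.4.** Suppose that $\alpha=\mathbb E[\rho_Q]\,\mathbb E[\rho_Q^{-1}]<\infty$. There are a power of two $L$ and numbers $e,e^*>0$ with $\log L\le C(1+\log\alpha)$ and $ee^*\le C$ such that
$$\mathbb E\big[\mathsf M^*(R)^{-1}\big]\le21e,\qquad \mathbb E\big[\mathsf M(R)^{-1}\big]\le21e^*$$
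for every standard rectangle whose width is a multiple of $L$.

*Proof.* Call the corners of a cell its *ports* for the corner type, and the midpoints of its sides its ports for the side type. For a function $z$ on the ports, put $\mathcal J(z)=\sum_Q\sigma_Q(\operatorname{osc}_Qz)^2$.

Let $L^2e(L)$ be the expected minimum of $\mathcal J$ on $[0,L]^2$ for the corner type, subject to $z=x_1$ at the boundary ports. Define $e^*(L)$ in the same way for the side type. Then $e(1)e^*(1)=\alpha$. By truncation, a minimizer can be taken within the range of its boundary values.

Let $z$ be obtained on $[0,4L]^2$ by gluing such minimizers on its sixteen subsquares, so that $0\le z\le4L$. This shows that $e(4L)\le e(L)$, and likewise $e^*(4L)\le e^*(L)$.

The complement of the central square $[L,3L]^2$ is a union of four $4L\times L$ rectangles. Let $A$ be the event that all four have $\mathsf M^*>c_0/t_L$. By Harris' inequality, $\mathbb P(A)\ge c_1:=c_0^4$. Moreover, $A$ is independent of the central square.

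On $A$, Lemma 3.1 provides a function $g$, zero on the central square, which has energy at most $4t_L/c_0$ and is admissible for the short corner crossings of all four rectangles. Let $\psi$ be zero at the boundary ports. At any other port, let $\psi$ be the least $g$-length of a path from the outermost layer of cells to a cell containing that port, truncated at 1. Then $\operatorname{osc}_Q\psi\le g_Q$, and $\psi=1$ on the central square.

The function $(1-\psi)z$ has the right boundary values, vanishes on the central square, and satisfies
$$\big(\operatorname{osc}_Q(1-\psi)z\big)^2\le(1+\delta)(\operatorname{osc}_Qz)^2+(1+\delta^{-1})16L^2g_Q^2 .$$
Use this function on $A$, and $z$ otherwise. Taking expectations gives
$$16e(4L)\le(16-4c_1+12\delta)\,e(L)+64(1+\delta^{-1})\,t_L/c_0 .$$
Choose $\delta=c_1/6$, and repeat the argument for the side type. We obtain
$$e(4L)\le(1-c_1/8)\,e(L)+C_1t_L,\qquad e^*(4L)\le(1-c_1/8)\,e^*(L)+C_1/t_L .\tag{3.6}$$

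If $e(L)e^*(L)>(16C_1/c_1)^2$, then $e(L)>16C_1t_L/c_1$ or $e^*(L)>16C_1/(c_1t_L)$. By (3.6), one factor then decreases by the ratio $1-c_1/16$, while the other does not increase. Starting from $L=1$, we reach $e(L)e^*(L)\le(16C_1/c_1)^2$ after at most $C(1+\log\alpha)$ steps. Fix this $L$, and put $e=e(L)$ and $e^*=e^*(L)$.

Let $R$ have width $\ell$ in the $x_1$-direction, with $\ell$ a multiple of $L$. Tile a rectangle containing $R$, of the same width and of length at most $21\ell$, by $L$-squares, and glue the minimizers. Then $\ell^{-1}\operatorname{osc}_Qz$ is admissible for the short crossings of $R$. Its expected energy is at most $21e$ for the corner type and $21e^*$ for the side type. Lemma 3.1 completes the proof. $\square$

## 4. A stable extension from an interface

Fix a subdomain and an interface $F$, and drop the index $i$. Measure lengths in units of $h$, so that the subdomain is $[0,n]^2$ and $F=[0,n]\times\{0\}$. Assume $n\ge10$, and let $\ell_*$ be the largest power of two with $10\ell_*\le n$.

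We use the following *boxes*. For each scale $\ell=1,2,4,\dots,\ell_*$, take $[0,\ell]\times[4\ell,8\ell]$ and its mirror image at the right side. Take also the top box $[0,n]\times[4\ell_*,n]$, with scale $\ell_*$. The boxes cover the part of $G$ where $x_2\ge4$.

For a box $B$ of scale $\ell$, let $B'$ and $B''$ be its enlargements by $\ell$ and $2\ell$ within the subdomain. No $B''$ touches $F$, and each cell lies in at most four of them.

Each of $B'\setminus B$ and $B''\setminus B'$ is a union of three standard rectangles of width $\ell$, overlapping at the corners. For the top box there is only one rectangle. We call these the *inner* and *outer* rectangles of $B$. Each cell lies in at most eight inner and eight outer rectangles in all.

A path from $B$ to the complement of $B'$ contains a short crossing of an inner rectangle. It therefore meets every long crossing of the other type in that rectangle. The same holds for $B'$, $B''$ and the outer rectangles.

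Given $L\in[1,\infty]$, call a box *small* if its scale is less than $L$, and *large* otherwise. Let $k_B$ be the maximum of $k_R$ over the rectangles of $B$. Put
$$\mathcal K=1+\sum_{B\text{ small}}k_B,\qquad \mathcal R=\sum_{R\text{ outer}}\mathsf M(R)^{-1},\qquad \mathcal R^*=\sum_{R\text{ inner}}\mathsf M^*(R)^{-1},$$
where the last two sums are over the rectangles of the large boxes.

**Lemma 4.1.** Let $\Theta\ge4$. For every realization, there is a subspace of $X$ of codimension at most
$$C\Big(\mathcal K+\sqrt{\mathcal R\mathcal R^*/\Theta}\Big)$$
on which (2.4) holds with the norm $\|\cdot\|_b$.

*Proof.* *Step 1: the space of bad traces.* Let $Y$ be the space of traces on $F$ that vanish at both endpoints. For $f\in Y$, let $u_f$ be the function of least $b$-norm with trace $f$ on $F$. Let $w_f$ be the function of least $b$-norm with trace $f$ on $F$ and trace 0 on $G$.

Give $Y$ the Euclidean norm $\|f\|=\|w_f\|_b$, and diagonalize the form $\|u_f\|_b^2$. Let $V$ be the span of the eigenvectors with eigenvalue less than $1/\Theta$, and let $N=\dim V$. The functions $v$ whose trace $f$ lies in $V^\perp$ form a subspace of codimension at most $N+2$. For them, $\|w_f\|_b^2\le\Theta\|u_f\|_b^2\le\Theta\|v\|_b^2$. So it suffices to bound $N$, and we may assume $N\ge24\nu$.

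Let $\tau_Q$ and $\omega_Q$ be the least numbers such that
$$|u_f(x)-u_f(y)|\le\tau_Q\|f\|,\qquad |w_f(x)-w_f(y)|\le\omega_Q\|f\|$$
for all $f\in V$ and all nodes $x,y$ of $Q$. The squared norm of a linear functional is the sum of its squared values on an orthonormal basis. Therefore
$$\sum_Q\rho_Q\tau_Q^2<N/\Theta,\qquad \sum_Q\rho_Q\omega_Q^2<N,\tag{4.1}$$
with strict inequalities because $\varepsilon>0$. We increase $\tau$ and $\omega$ slightly so that they are positive and (4.1) still holds.

*Step 2: marking a walk.* Consider a walk of cells in which consecutive cells share a corner, with repetitions allowed. Suppose that the sum of $\min\{\tau_Q,\delta\}$ along it is at most $JM$, where $J$ is an integer and $0<M\le\delta\le\infty$.

Mark its first cell, and each cell at which the running sum reaches or passes a new multiple of $M$. This makes at most $J+1$ marks. Along each unmarked stretch the sum is less than $M$, so it equals the sum of $\tau_Q$. Consequently, if $f\in V$ and $u_f$ vanishes on the marked cells, then
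$$|u_f|\le M\|f\|\quad\text{at all nodes of the walk.}\tag{4.2}$$

*Step 3: crossings in the small boxes.* Let $B$ be small, of scale $\ell$. Put
$$a_B=\sum_{Q\subset B''}\rho_Q(\tau_Q^2+\omega_Q^2),\qquad \delta_B^2=\frac{a_B}{c_0k_Bt_\ell},\qquad (\delta_B^*)^2=\frac{a_Bt_\ell}{c_0k_B}.$$
Then $\sum_Ba_B\le8N$.

In each outer rectangle, Lemma 3.3 gives a long corner crossing along which $\sum\min\{\tau,\delta_B\}\le4k_B\delta_B$. Mark it as in Step 2 with $M_B=\delta_B/A$ and $J=4Ak_B$, where $A=\lceil768\nu^2/c_0\rceil$.

In each inner rectangle, apply Lemma 3.3 to $\rho\omega$. It gives a long side crossing along which $\sum\min\{\rho\omega,\delta_B^*\}\le4k_B\delta_B^*$. Mark its cells with $\rho_Q\omega_Q\ge\delta_B^*$, of which there are at most $4k_B$.

Let $\Phi_B$ be the sum of $\rho_Q\omega_Q$ over the unmarked cells of the inner crossings. Then $\Phi_B\le12k_B\delta_B^*$, and the level $t_\ell$ cancels in the product:
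$$\sum_{B\text{ small}}M_B\Phi_B\le\sum_{B\text{ small}}\frac{12a_B}{c_0A}\le\frac{N}{8\nu^2}.\tag{4.3}$$

*Step 4: crossings in the large boxes.* If there are no large boxes, this step is omitted. In each outer rectangle, take a long corner crossing of least $\tau$-length. In each inner rectangle, take a long side crossing of least $\rho\omega$-length. Let $\mathcal L$ and $\Phi$ be the respective total lengths.

By the definition of the modulus, the crossing in an outer rectangle $R$ has length at most $(\sum_{Q\subset R}\rho_Q\tau_Q^2/\mathsf M(R))^{1/2}$, and similarly for the inner ones. By (4.1) and the Cauchy–Schwarz inequality,
$$\mathcal L\le(8N\mathcal R/\Theta)^{1/2},\qquad \Phi\le(8N\mathcal R^*)^{1/2}.$$

The outer crossings of one box form a connected set. Those of consecutive left boxes are joined to each other, because a long crossing of $[2\ell,3\ell]\times[2\ell,10\ell]$ meets a long crossing of $[0,6\ell]\times[4\ell,6\ell]$. The same holds on the right. So all these crossings form at most three connected sets.

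A depth-first traversal of such a set visits each cell at most nine times. Mark each traversal as in Step 2, with $\delta=\infty$, $J=\lfloor N/(24\nu)\rfloor$ and $M=9\mathcal L/J$. Put $M_B=M$ for all large boxes. Since $J\ge N/(48\nu)$,
$$M\Phi\le C\sqrt{\mathcal R\mathcal R^*/\Theta}.\tag{4.4}$$

*Step 5: constraints and maximum principle.* Let $V'$ consist of the $f\in V$ for which $u_f$ vanishes on all marked cells and at the nodes of $G$ with $x_2<4$. The number of conditions is at most $C_2\mathcal K+3\nu(J+1)\le C_2\mathcal K+N/4$. If $N\le4C_2\mathcal K$, we are done. Otherwise $\dim V'\ge N/2$.

We claim that for every box $B$ and every $f\in V'$,
$$|u_f|\le M_B\|f\|\quad\text{at all nodes of }B'.\tag{4.5}$$
Let $Z$ be the set of nodes of the outer crossings of $B$. On $Z$ the bound holds by (4.2). Let $D\subset B''$ be the set of cells reached from $B'$ by side paths that avoid these crossings.

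Let $x\notin Z$ be a node of $D$. The cells containing $x$ avoid the crossings and are connected through sides, so they all belong to $D$. Also $x\notin F$. Either $x\in\partial\Omega$ and $u_f(x)=0$, or $u_f$ is $b$-orthogonal to the nodal basis function at $x$. In the latter case, $u_f(x)$ is a weighted average of its neighbouring values times a factor less than one. Hence a positive maximum of $|u_f|$ over the nodes of $D$ and $Z$ is attained on $Z$. This proves (4.5).

*Step 6: the cut.* For each box $B$, consider the cells reached from $B$ by corner paths that avoid its inner crossings. These cells lie in $B'$. Let $\chi=0$ at all their nodes, for all boxes, and let $\chi=1$ at the other nodes. A cell on which $\chi$ is not constant touches a reached cell without being reached, so it belongs to an inner crossing.

For $f\in V'$, the function with nodal values $\chi u_f$ equals $f$ on $F$ and vanishes on $G$. By the minimality of $w_f$, we have $\|f\|^2=b(w_f,\chi u_f)$. The zero-order terms and the pairs of nodes with $\chi(x)=\chi(y)$ contribute at most $\|w_f\|_b\|u_f\|_b\le\frac12\|f\|^2$. Therefore
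$$\tfrac12\|f\|^2\le\sum_B\sum_Q\rho_Q\sum_{x,y\in Q}|w_f(x)-w_f(y)|\,|u_f(x)|,\tag{4.6}$$
where $Q$ runs over the unmarked cells of the inner crossings of $B$.

*Step 7: the trace.* Sum (4.6) over an orthonormal basis of $V'$. For fixed $x$ and $y$, the Cauchy–Schwarz inequality bounds the resulting sum by the product of the norms of two functionals on $V'$. By (4.5), this product is at most $\omega_QM_B$. Using (4.3) and (4.4), we get
$$\frac N4\le\nu^2\Big(\sum_{B\text{ small}}M_B\Phi_B+M\Phi\Big)\le\frac N8+C\sqrt{\mathcal R\mathcal R^*/\Theta}.$$
This proves the lemma. $\square$

## 5. Analysis of the number of primal unknowns

We now bound the expectation of $d_i(\Theta)$ for $\Theta\ge4\Lambda$. If $n_i<10$, then $d_i(\Theta)\le\dim X_i\le C$. Otherwise, Lemma 4.1 with tolerance $\Theta/\Lambda$ and (2.5) give
$$d_i(\Theta)\le C\Big(\mathcal K+\sqrt{\mathcal R\mathcal R^*/\Theta}\Big).$$

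Take $L$ from Lemma 3.4 if $\alpha_i<\infty$, and $L=\infty$ otherwise. There are at most $C(1+\min\{\log n_i,\log\alpha_i\})$ small boxes. By Lemma 3.3,
$$\mathbb E\mathcal K\le C\big(1+\min\{\log n_i,\log\alpha_i\}\big).$$

There are at most $C\log n_i$ large boxes, and their scales are multiples of $L$. If there are any, Lemma 3.4 gives
$$\mathbb E\sqrt{\mathcal R\mathcal R^*}\le(\mathbb E\mathcal R\;\mathbb E\mathcal R^*)^{1/2}\le C\sqrt{ee^*}\,\log n_i\le C\log n_i .$$

Combining these estimates with Lemma 2.1, we arrive at the main result.

**Theorem 5.1.** In the setting of Section 2, let Assumption 2.1 hold, use deluxe scaling, and let $\Theta\ge4\Lambda$. For the interface $F$ of $\Omega_i$ and $\Omega_j$, put $n=\max\{n_i,n_j\}$ and $\alpha=\max\{\alpha_i,\alpha_j\}$. Then
$$\mathbb EN_F\le C\Big(1+\min\{\log n,\log\alpha\}+\frac{\log n}{\sqrt\Theta}\Big).$$
The constants $\Lambda$ and $C$ depend only on the polynomial degree $s$.

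Together with the condition number bound $32\Theta$ of [9], which holds for every realization, the theorem gives the following choices. Here $n$ and $\alpha$ are the maxima over all subdomains.

| Tolerance $\Theta$ | Condition number | Expected primal unknowns per interface |
|---|---|---|
| $4\Lambda$ | $O(1)$ | $O(1+\log n)$, for every law |
| $4\Lambda(1+\log n)$ | $O(1+\log n)$ | $O(1+\log\alpha+\sqrt{\log n})$ |
| $4\Lambda(1+\log n)^2$ | $O((1+\log n)^2)$ | $O(1+\log\alpha)$ |

**Remark 5.1.** The same bound holds for the parallel-sum eigenvalue problem of conforming deluxe BDDC and FETI-DP [6–8] on these meshes. There $S_i(f)$ is the least energy of an extension of the edge values $f$ that vanishes on $G$, and $\bar S_i(f)$ is the least energy of any extension. Applying (2.4) to the latter extension gives $S_i\le\Theta\bar S_i$ on a subspace of codimension at most $d_i(\Theta)$. The rest of the proof of Lemma 2.1 is unchanged.

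## 6. Lower bounds

In this section the grids match, with $n$ cells per side, and $\varepsilon H^2\le1$. The subdomains $\Omega_i$ and $\Omega_j$ do not touch $\partial\Omega$, and random coefficients are i.i.d. over their union. In grid units,
$$\Omega_i=[0,n]^2,\qquad \Omega_j=[0,n]\times[-n,0],\qquad F=[0,n]\times\{0\},\qquad F'=\{0\}\times[0,n].$$

We use a standard mortar multiplier space [1, 2]. On each interface, its pairing with the traces that vanish at both endpoints is square and nondegenerate. Hence a combination of point evaluations at interior nodes agrees with a multiplier up to two endpoint terms. After two linear conditions are imposed, it is a multiplier.

**Lemma 6.1.** Let $U_1,\dots,U_m$ be disjoint sets of cells in $\Omega_i\cup\Omega_j$. For each $a$, let $\phi_a$ be a finite element function that is continuous across $F$ and vanishes on all cells outside $U_a$. Let $\lambda_a$ and $\mu_a$ be combinations of point evaluations at interior nodes of $F$ and $F'$, respectively. Suppose that $\lambda_a(\phi_{a'})=\delta_{aa'}$ and
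$$\|\phi_a\|_i^2+\|\phi_a\|_j^2\le p_a,\qquad (\lambda_a(v)+\mu_a(v))^2\le q_a\|v\|_{i,U_a}^2\quad(v\in X_i),\qquad p_aq_a<1/\Theta,$$
where $\|v\|_{i,U_a}^2$ is the energy on $U_a\cap\Omega_i$. Then $N_F\ge m-4$.

*Proof.* For $(y_a)$ in a subspace of dimension at least $m-4$, both $\lambda=\sum y_a\lambda_a$ and $\mu=\sum y_a\mu_a$ are multipliers. By (2.1) and (2.2),
$$(\bar S_i:\bar S_j)(\lambda)\le\bar S_i(\lambda)\le\sum y_a^2q_a .$$
Test both terms of (2.2) with $\sum y_a\phi_a/p_a$. This gives $(S_i:S_j)(\lambda)\ge\sum y_a^2/p_a$. The min–max principle completes the proof. $\square$

**Example 6.1 (constant coefficient).** Let $\rho=1$, and let $K\ge1$ be an integer. For each $r=2^{3Ka}$ with $a\ge0$ and $2^{3K}r\le\sqrt n$, let $U_a$ be the region $r\le|x|_\infty\le2^{3K}r$.

Let $\phi_a$ interpolate the piecewise linear function of $\log_2(|x|_\infty/r)$ that takes the values $0,1,1,0$ at $0,K,2K,3K$ and is zero elsewhere. Its gradient energy is at most $C/K$, and its zero-order energy is at most $C/n$. So we can take $p_a=C/K$.

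With sums over the integers $2^Kr\le k<2^{2K}r$, put $T=\sum k^{-1}\ge K/2$ and
$$\lambda_a(v)=T^{-1}\sum k^{-1}v(k,0),\qquad \mu_a(v)=-T^{-1}\sum k^{-1}v(0,k).$$
Join $(k,0)$ to $(0,k)$ by the $2k$ grid edges on $|x|_\infty=k$. These lines are disjoint, so the Cauchy–Schwarz inequality allows $q_a=C/K$. Choosing $K=\lceil C\sqrt\Theta\rceil$ gives
$$N_F\ge c\,\Theta^{-1/2}\log n-C.$$

**Example 6.2 (critical two-phase medium).** Let $\rho_Q=1$ with probability $p_c$, the site percolation threshold of $\mathbb Z^2$, and $\rho_Q=\beta>1$ otherwise. Call these cells low and high. By the classical RSW theory [21, 24], each standard rectangle has a long side crossing by low cells with probability at least $c$. It also has a long corner crossing by high cells with probability at least $c$.

For $r=4^a$ with $4r<n$, let $U_a$ be the region $r\le|x|_\infty\le4r$. Divide it into three layers of width $r$. By Harris' inequality and independence, the following two events hold together with probability at least $c$:

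- the three rectangles of the first layer and the three of the last layer all have long low side crossings;
- the middle layer contains a high corner path in $\Omega_i$ from $F$ to $F'$.

In this case let $\phi_a$ equal one at the nodes of the cells reached from the middle layer by corner paths avoiding the low crossings. Let it be zero at all other nodes. It is nonconstant only on low cells, so we can take $p_a=Cr^2$.

Let $\lambda_a$ and $-\mu_a$ be evaluations at nodes at the two ends of the high path. That path has at most $9r^2$ cells, so we can take $q_a=Cr^2/\beta$. Every successful scale with $Cr^4\Theta<\beta$ may be used in Lemma 6.1. Hence
$$\mathbb EN_F\ge c\min\{\log n,\log(\beta/\Theta)\}-C.$$

Taking the better of the two examples, we obtain the following result.

**Theorem 6.1.** Under the assumptions of this section, for all $n\ge2$ and $\Theta,\beta\ge1$ there is a law with values in $[1,\beta]$ for which deluxe scaling gives
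$$\mathbb EN_F\ge c\Big(\min\{\log n,\log(\beta/\Theta)\}+\frac{\log n}{\sqrt\Theta}\Big)-C.$$
In particular, if $\Theta\ge4\Lambda$ and $\beta\ge\Theta^2$, then
$$1+\sup_{\text{laws with }\alpha\le\beta}\mathbb EN_F\ \asymp\ 1+\min\{\log n,\log\beta\}+\frac{\log n}{\sqrt\Theta},$$
with constants that depend only on $s$.

Multiplicity scaling behaves differently.

**Theorem 6.2.** There is $C_3=C_3(s)$ such that, under the assumptions of this section, for every law and every $t\ge\varepsilon h^2$, the expected number of eigenvalues above $\Theta$ for multiplicity scaling is at least
$$(n/2-2)\;\mathbb P(\rho_Q\le t)^2\;\mathbb P(\rho_Q\ge C_3\Theta t)-2 .$$

*Proof.* Call an even integer $k\in[2,n-2]$ good if the two cells of $\Omega_i$ containing $(k,0)$ have $\rho\le t$, and the cell $[k,k+1]\times[-1,0]$ has $\rho\ge C_3\Theta t$. Put
$$\lambda(v)=\sum_{k\text{ good}}y_k\big(v(k,0)-v(k+1,0)\big).$$
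This is a multiplier once two linear conditions are imposed on $y$.

Testing with the nodal basis functions at the points $(k,0)$ gives $S_i(\lambda)\ge c|y|^2/t$. On the other hand, $(\bar S_i:\bar S_j)(\lambda)\le S_j(\lambda)\le C|y|^2/(C_3\Theta t)$. For $C_3$ large and $y\ne0$, the Rayleigh quotient of (2.3) therefore exceeds $\Theta$. Taking the expected number of good integers proves the claim. $\square$

**Remark 6.1.** Theorem 5.1 has no analogue for arbitrary coefficients. Let $\rho=\beta$ on the layers $3a+1\le|x|_\infty\le3a+2$, and $\rho=1$ elsewhere. The construction of Example 6.2, with layers of width one, has $p_a\le Cn$ and $q_a\le Cn/\beta$. So deluxe scaling selects at least $n/3-C$ unknowns once $\beta>Cn^2\Theta$.

## 7. Conclusions

For square subdomains and coefficients that are i.i.d. on the grid squares, and for tolerances $\Theta\ge4\Lambda$, we have bounded the expected size of the adaptive deluxe coarse space. It is at most logarithmic in the local problem size for every law. With a tolerance of order $\log^2n$, it is also at most logarithmic in the contrast on every grid. On matching grids the bound is sharp when $\alpha\ge\Theta^2$, and multiplicity scaling can need a fixed fraction of the interface unknowns.

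These orders agree with the behaviour reported in [9]. Our constants are far too large to predict the observed counts, and the tolerances used there may lie below $4\Lambda$. For $\alpha<\Theta^2$, a gap remains between $\log\alpha$ and $\log(\alpha/\Theta)$. Correlated coefficients, independent values on the triangles, unstructured meshes and three-dimensional problems are not treated.
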